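# Pairwise Mixing over the Permutation Group Is Not a Low-Pass Filter

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fourier methods for tracking identities keep only the low-frequency coefficients of a distribution over permutations, and in experiments they work best when tracks mix often. A natural explanation would be that mixing damps high frequencies first. We determine exactly which frequencies can survive a finite sequence of independent pairwise mixing events on $n\ge5$ tracks, with arbitrary pairs and swap probabilities. Either all frequencies survive, or the surviving hook shapes form a proper initial segment of the $n$ hooks. In the second case, every set of non-hook frequencies occurs. Any nonempty set $N$ of non-hooks can be isolated, with prescribed relative amplitudes, by $O(n^5|N|)$ events, which in the worst case is optimal up to a polynomial in $n$. In particular, polynomially many events can produce a distribution that is $(n-3)$-wise uniform but not uniform, and $n-3$ is best possible. The amplitudes we guarantee are exponentially small, but observations can accumulate their effect. On data drawn from a specially constructed model with an exponentially long schedule, exact filtering recovers the hidden permutation with high probability, while every bandlimited filter of order $n-5$ does no better than a coin flip on four of the identities.

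**Keywords:** Identity Management; Bandlimiting; Lazy Transpositions; Interchange Process; Symmetric Group

## 1 Introduction

A system that follows $n$ people loses track of who is who whenever two of them pass close together. In the identity management problem (Shin et al., 2003), each encounter is a *pairwise mixing event*, which swaps the identities on two tracks with some probability. Occasional observations of single tracks recover part of the lost information.

Huang et al. (2008) approximate the resulting distribution on $S_n$ by its low-frequency Fourier coefficients, where frequencies are partitions of $n$ under the dominance order. They prove that mixing cannot decrease entropy. They also find experimentally that mixing moves the remaining energy toward low frequencies and makes bandlimited inference more accurate. One might hope to strengthen their entropy inequality to a theorem saying that pairwise mixing is a low-pass filter. At the least, one might hope that high frequencies vanish once enough low ones do.

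Results of this kind hold when swaps occur at constant rates. With equal rates on all pairs, decay is monotone in the dominance order (Diaconis & Shahshahani, 1981). With arbitrary constant rates, no nontrivial frequency decays more slowly than the first-order one (Caputo et al., 2010). A tracker, however, reports events one after another, and the pairs change over time.

In this paper we find the exact limit of such statements for sequences of events.

- We classify, for $n\ge5$, the sets of frequencies that can survive (Theorem 4). The only constraints come from the $n$ hook shapes. The other frequencies can be given arbitrary small amplitudes (Theorem 8).
- We show that any single non-hook frequency can be isolated by $O(n^5)$ events, and any set $N$ of them by $O(n^5|N|)$ events (Theorem 10). Some sets need $\Omega(|N|/\sqrt n)$ events (Proposition 13).
- We construct a model that defeats bandlimited filters even when they discard at most $16^n$ of the $n!$ coefficients (Theorem 15 and Corollary 16). This holds whatever conditioning or projection rule they use. The schedule is exponentially long, but against a fixed bandlimit $O(n\log n)$ events suffice.

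The proofs build on the description of the Lie algebra generated by transpositions due to Marin (2007). That algebra permits mixing for negative amounts of time. We show that negative time can be simulated exactly, at the cost of a known damping factor in each frequency, and we use fair swaps to erase chosen frequencies. Applying this on just nine tracks gives gates with which polynomially many events can compute a Fourier projection.

Our schedules use tuned swap probabilities, and the constants come from a compactness argument. The results therefore limit guarantees that hold for all schedules, and do not conflict with experiments on random ones.

## 2 Mixing over permutations

We start with the smallest case in which a higher frequency outlives the first-order one.

**Example 1.** *Four people occupy Tracks 1 to 4. The pairs $(1,3)$ and $(2,4)$ mix, and then the pairs $(1,4)$ and $(2,3)$ mix, each swap having probability $1/2$. Every person is now equally likely to be on every track, so the first-order marginals are uniform. Yet the two people who started on Tracks 1 and 3 cannot now occupy Tracks 1 and 4. Second-order information has survived.*

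### 2.1 Notation

We identify a function $f:S_n\to\mathbb R$ with the element $\sum_\sigma f(\sigma)\sigma$ of the group algebra $\mathbb A_n=\mathbb R[S_n]$, so that convolution is multiplication. For a partition $\lambda$ of $n$, let $\rho_\lambda$ be the real orthogonal irreducible representation on the space $V_\lambda$, of dimension $d_\lambda$. Write $\hat f_\lambda=\sum_\sigma f(\sigma)\rho_\lambda(\sigma)$.

The Fourier transform is an algebra isomorphism from $\mathbb A_n$ to $\bigoplus_\lambda\mathrm{End}(V_\lambda)$. Let $\|f\|$ be the largest operator norm among the $\hat f_\lambda$. By the branching rule, the restriction of $V_\lambda$ to a smaller symmetric group contains $V_\mu$ exactly when $\mu\subseteq\lambda$. The inclusions $\mathbb A_m\subseteq\mathbb A_n$ preserve the norm.

The uniform distribution is $U_n$, and the conjugate partition of $\lambda$ is $\lambda'$. The *order* of $\lambda$ is $n-\lambda_1$. A distribution is *$k$-wise uniform* if it sends every ordered $k$-tuple of distinct tracks to a uniformly random one. Equivalently, its coefficients of orders $1,\dots,k$ vanish. For these facts, see Diaconis (1988).

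**Definition 2.** A *pairwise mixing event* is a distribution $(1-p)+p\tau$, where $\tau$ is a transposition and $p\in[0,1]$ is the *swap probability*. A *mixing product* of length $L$ is a product of $L$ such events. The *spectrum* of a distribution $Q$ is $\{\lambda:\hat Q_\lambda\ne0\}$.

### 2.2 The constraint on hooks

The *hooks* are the partitions $h_r=(n-r,1^r)$ for $0\le r\le n-1$. Thus $h_0$ is the trivial representation, $h_1$ is the first-order one, and $h_{n-1}$ is the alternating one. We use the standard identification $V_{h_r}=\Lambda^rV_{h_1}$. The following is the multiplicative form of a known relation between hooks (Bacher, 1994; Marin, 2007).

**Lemma 3.** *Every mixing product $Q$ satisfies $\hat Q_{h_r}=\Lambda^r\hat Q_{h_1}$.*

*Proof.* Both sides are multiplicative, so consider a single event. The transposition acts on $V_{h_1}$ as a reflection. Choose a basis of its eigenvectors. Both sides multiply a wedge of basis vectors by $1-2p$ if it contains the reflected vector, and fix it otherwise. □

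Along the hooks, then, mixing does act as a low-pass filter. The norm of $\hat Q_{h_r}$ is the product of the $r$ largest singular values of $\hat Q_{h_1}$, so it is nonincreasing in $r$. Our first theorem says that this lemma accounts for every restriction on the spectrum.

**Theorem 4 (Classification).** *Let $n\ge5$. A set of partitions of $n$ is the spectrum of a mixing product if and only if it is the set of all partitions, or it has the form*
$$\{h_0,h_1,\dots,h_R\}\cup N,$$
*where $0\le R\le n-2$ and $N$ is an arbitrary set of non-hooks.*

*Proof of necessity.* Let $R$ be the rank of $\hat Q_{h_1}$. By Lemma 3, the hooks in the spectrum are $h_0,\dots,h_R$. If $R=n-1$, then no event has $p=1/2$. Every event is then invertible in $\mathbb A_n$, so every $\hat Q_\lambda$ is nonzero. □

We prove sufficiency in the next two sections.

## 3 Undoing a mixing event

Let $\bar\tau$ be the average of all transpositions, and put
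$$x_\tau=\tau-\bar\tau,\qquad H_t=\exp\big(t(\bar\tau-1)\big).$$
The element $H_t$ is central. For $t\ge0$ it acts on each $V_\lambda$ as a scalar in $[e^{-2t},1]$. Also, for $t\ge0$,
$$\exp(tx_\tau)\,H_t=\exp\big(t(\tau-1)\big)\tag{3.1}$$
is the mixing event with swap probability $(1-e^{-2t})/2$. Since $\sum_\tau x_\tau=0$, mixing all the other pairs reverses $x_\tau$ up to a central factor. We now make this reversal exact.

### 3.1 The Lie algebra of transpositions

Let $\mathfrak g\subset\mathbb A_n$ be the Lie algebra generated by the $x_\tau$. It is the derived algebra of the Lie algebra generated by the transpositions (Marin, 2007, Section 2.2). Let $G$ be the corresponding connected Lie group of invertible elements of $\mathbb A_n$.

We group the non-hook representations into *blocks*. A *paired block* is $W=V_\lambda\oplus V_{\lambda'}$ with $\lambda\ne\lambda'$. A *single block* is $W=V_\lambda$ with $\lambda=\lambda'$. Since $V_{\lambda'}\cong V_\lambda\otimes\mathrm{sgn}$, each block carries an orthogonal operator $J$ which anticommutes with every transposition and satisfies $J^2=\pm I$. In a paired block, $J$ exchanges the two summands.

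Let $\mathfrak g_W$ consist of the operators $X$ on $W$ with $X^TJ+JX=0$. In a paired block we also require $X$ to preserve each summand and to have trace zero on it. Thus $\mathfrak g_W$ is a copy of $\mathfrak{sl}(V_\lambda)$ for a paired block, and an orthogonal or symplectic algebra for a single block.

**Theorem 5 (Marin, 2007, Théorème A).** *For $n\ge3$, the action on $V_{h_1}$ and on the blocks gives an isomorphism*
$$\mathfrak g\;\cong\;\mathfrak{sl}(V_{h_1})\oplus\bigoplus_W\mathfrak g_W .$$

We need the following consequence. Choose any skew-symmetric operator on $V_{h_1}$. On each block, choose any skew-symmetric operator that commutes with $J$ and preserves the summands. Then a single element of $\mathfrak g$ realizes all these choices.

### 3.2 Reaching the whole group with positive times

**Proposition 6.** *For every compact $K\subseteq G$ there are $t>0$ and $\ell$ such that, for all $k\in K$, the element $kH_t$ is a mixing product of length at most $\ell$, with swap probabilities below $1/2$.*

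It will be important that the same $t$ works for every $k$.

*Proof.* Let $\mathcal S_\ell\subseteq G\times\mathbb R$ be the set of products of at most $\ell$ elements $(\exp(tx_\tau),t)$ with $t\ge0$, and let $\mathcal S=\bigcup_\ell\mathcal S_\ell$. By (3.1), it suffices to find $t$ and $\ell$ with $K\times\{t\}\subseteq\mathcal S_\ell$.

*Some $\mathcal S_\ell$ has nonempty interior.* The elements $(x_\tau,1)$ have average $(0,1)$, so they generate the Lie algebra $\mathfrak g\oplus\mathbb R$. Their one-parameter subgroups therefore generate the connected group $G\times\mathbb R$ (see Jurdjevic & Sussmann, 1972). So this group is covered by the images of the countably many analytic maps
$$(t_1,\dots,t_\ell)\mapsto\prod_{i=1}^\ell\big(\exp(t_ix_{\tau_i}),t_i\big),\qquad t_i\in\mathbb R.$$
By Sard's theorem, one of these maps has surjective differential at some point. By analyticity, it has surjective differential at a point with all $t_i>0$. Hence some $\mathcal S_{\ell_0}$ contains a nonempty open set $O\times I$, where $I$ is an interval.

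*The projection $S$ of $\mathcal S$ to $G$ is dense.* We have $-x_\tau=\sum_{\tau'\ne\tau}x_{\tau'}$. By the Lie product formula, the closure of $S$ contains $\exp(tx_\tau)$ for negative $t$ as well. The closure is a semigroup, so it equals $G$.

*The times can be made equal.* For every $g\in G$, the open set $gO^{-1}$ meets $S$. So the open sets $aO$ with $a\in S$ cover $G$. Take a finite subcover of $K\cup\{1\}$. It gives $\ell_1$ and finitely many open intervals $I_j\subset(0,\infty)$ such that each $k\in K\cup\{1\}$ satisfies $\{k\}\times I_j\subseteq\mathcal S_{\ell_1}$ for some $j$.

Finite sums from an open interval of positive numbers cover all large reals. Taking $k=1$, we get $(1,u)\in\mathcal S$ for all $u\ge u_0$. Fix $t_j\in I_j$ and set $t=u_0+\max_jt_j$. Then $(k,t)=(k,t_j)(1,t-t_j)$. Only finitely many second factors occur, so the total length is bounded. □

## 4 Prescribing Fourier coefficients

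The products in Proposition 6 are invertible, so they erase nothing. To erase frequencies, we interleave them with the fair swap
$$P=\tfrac12\big(1+(1,2)\big).$$
It acts on $V_\lambda$ as an orthogonal projection. Let $Y_\lambda$ be its image and $y_\lambda=\dim Y_\lambda$. This dimension is the number of standard tableaux of shape $\lambda$ with 2 in the first row.

**Definition 7.** An element $f\in\mathbb A_n$ is *admissible* if:

1. $\hat f_\lambda=0$ at every hook, including $h_0$;
2. $f=PfP$;
3. at every non-hook, $\operatorname{rank}\hat f_\lambda\le y_\lambda-1$, and $\operatorname{rank}\hat f_\lambda\le y_\lambda-2$ if $\lambda=\lambda'$.

**Theorem 8.** *For every $n\ge5$ there are $\varepsilon_n\in(0,1)$ and $L_n$ with the following property. Let $f$ be admissible with $\|f\|\le\varepsilon_n$, and let $0\le R\le n-2$. Then there is a mixing product $Q$ of length at most $L_n$, with swap probabilities at most $1/2$, such that*
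$$\operatorname{rank}\hat Q_{h_1}=R\qquad\text{and}\qquad\hat Q_\lambda=\hat f_\lambda\ \text{ at every non-hook.}$$
*When $R=0$, this product is $U_n+f$.*

*Proof.* Let $K$ be the set of all $\exp x$, where $x\in\mathfrak g$ acts on $V_{h_1}$ and on every block by a skew-symmetric operator of norm at most $\pi$. This set is compact. Take $t$ and $\ell$ from Proposition 6, and put $M=n!$ and $\varepsilon_n=e^{-2Mt}$. For any $k_1,\dots,k_M\in K$, the element
$$Q=(Pk_1P)(Pk_2P)\cdots(Pk_MP)\,H_{Mt}\tag{4.1}$$
is a mixing product of length at most $L_n=M(\ell+2)$, because $H_t$ is central.

The element $F=H_{Mt}^{-1}f$ is admissible and has $\|F\|\le1$. We will choose the $k_i$ so that the product of the $Pk_iP$ agrees with $F$ on every block and has rank $R$ on $V_{h_1}$. By Theorem 5, we may choose their actions on these spaces separately.

Fix a block $W$, and let $Y$ be the image of $P$ in it. Since $J$ anticommutes with $(1,2)$, we have $JY=Y^\perp$. Each $PkP$ vanishes on $Y^\perp$ and acts as an operator on $Y$. Two kinds of operator are available.

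*Rotations.* We can apply any element of $SO(Y_\lambda)\times SO(Y_{\lambda'})$ in a paired block, and any element of $SO(Y_\lambda)$ in a single block. Write the rotation as $\exp X$, with $X$ skew-symmetric, of norm at most $\pi$, and preserving the summands. Extend $X$ to $Y^\perp$ by $JXJ^{-1}$. The extension commutes with $J$, because $J^2=\pm I$.

*Attenuations.* Let $u,v\in Y$ be orthonormal, with $u\in Y_\lambda$ and $v\in Y_{\lambda'}$ if the block is paired. For any $c\in[-1,1]$, we can multiply both $u$ and $v$ by $c$ while fixing their orthogonal complement in $Y$. To see this, write $c=\cos\theta$ with $\theta\in[0,\pi]$. The vectors $u,Jv,Ju,J^2v$ are orthonormal. Define $X$ on them by
$$u\mapsto\theta Jv,\qquad Jv\mapsto-\theta u,\qquad Ju\mapsto\theta J^2v,\qquad J^2v\mapsto-\theta Ju,$$
and let $X$ vanish on their orthogonal complement. Then $X$ is skew-symmetric, commutes with $J$, and preserves the summands. Its exponential turns each of $u$ and $v$ through the angle $\theta$ toward $Y^\perp$. Projecting back to $Y$ gives the claimed operator.

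By the singular value decomposition, $F$ acts on $Y$ as $ADB$. Here $A$ and $B$ are rotations as above, and $D$ is diagonal in an orthonormal basis adapted to the summands. We absorb signs into $D$, so its entries lie in $[-1,1]$.

By admissibility, two basis vectors $u_0,v_0$ have diagonal entry zero, one in each summand if the block is paired. Attenuate each of the other basis vectors by its diagonal entry, using $u_0$ or $v_0$ as its partner. Then attenuate $u_0$ and $v_0$ together with $c=0$. The result is $D$. So $F$ is a product of at most $\dim Y+1\le M$ available operators, and we pad with identities.

On $V_{h_1}$, the image of $P$ is a hyperplane of dimension $n-2$. If $k$ is the quarter turn taking a unit vector $u$ of this hyperplane to its normal, then $PkP$ kills $u$ and fixes its orthogonal complement in the hyperplane. Doing this for $n-2-R$ orthonormal vectors leaves rank $R$.

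Now (4.1) has the required coefficients. If $R=0$, it vanishes at every nontrivial hook by Lemma 3, and so equals $U_n+f$. □

*Proof of Theorem 4, sufficiency.* The event with $p=0$ has full spectrum. For the other spectra, note that every non-hook of size at least 5 contains $(3,2)$ or $(2,2,1)$, and a self-conjugate one contains both. Since $y_{(3,2)}=3$ and $y_{(2,2,1)}=2$, the branching rule gives $y_\lambda\ge2$, and $y_\lambda\ge3$ when $\lambda=\lambda'$. Rank one is therefore allowed at every non-hook. Apply Theorem 8 with $\hat f_\lambda$ a small nonzero multiple of a rank-one projection inside $Y_\lambda$ for $\lambda\in N$, and zero elsewhere. □

The theorem also shows that comparisons between non-hook frequencies at constant rates do not survive when the rates vary.

**Corollary 9.** *Let $n\ge5$, and list the non-hooks in any order. There is a process that swaps pairs at periodic, piecewise constant rates, whose one-period distribution $Q$ has the following property. The spectral radii of the $\hat Q_\lambda$ decrease strictly along the list, and all of them exceed the spectral radius at every nontrivial hook.*

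*Proof.* Apply Theorem 8 with $R=0$ and with decreasing positive multiples of rank-one projections. By (3.1), an event with $p<1/2$ runs one pair at unit rate for a finite time, and an event with $p=1/2$ is a limit of these. The spectral radius is continuous, so the strict inequalities persist near the limit. □

## 5 Short mixing products

Theorem 8 gives no useful bound on $L_n$. We now use it only for $n\le9$, where $L_n$ is a constant, and obtain products of polynomial length for every $n$.

**Theorem 10.** *There is an absolute constant $C$ with the following property. Let $n\ge5$, and let $N$ be a nonempty set of non-hooks. There are a number $\delta\ge2^{-Cn^5|N|}$ and rank-one orthogonal projections $\Pi_\lambda$ such that, for any numbers $a_\lambda\in[-1,1]$, some mixing product $Q$ satisfies*
$$\hat Q_\lambda=\delta a_\lambda\Pi_\lambda\quad(\lambda\in N),\qquad\hat Q_\lambda=0\quad(\lambda\notin N\cup\{(n)\}).$$
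*It has length at most $Cn^5|N|$ and swap probabilities at most $1/2$.*

The cases $n\le8$ follow from Theorem 8, so assume $n\ge9$. The idea is to maintain a distribution $U_n+g$. Further mixing leaves $U_n$ unchanged, and we arrange for it to perform signed arithmetic on $g$.

### 5.1 A register on seven tracks

We call Tracks $1,\dots,7$ the *register*. The non-hooks of size 7 are the following four shapes and their conjugates. None is self-conjugate.

| $\mu$ | $(5,2)$ | $(4,3)$ | $(4,2,1)$ | $(3,3,1)$ |
|---|---|---|---|---|
| $y_\mu$ | 10 | 9 | 20 | 11 |
| $y_{\mu'}$ | 4 | 5 | 15 | 10 |

In each of these eight spaces $Y_\mu$, choose three orthonormal vectors $e_1,e_2,e_3$. Define $E_{ab}\in\mathbb A_7$ to have coefficient $e_ae_b^T$ at each non-hook and zero at each hook. Put $E=E_{11}+E_{22}+E_{33}$. Then $E_{ab}E_{cd}$ equals $E_{ad}$ if $b=c$, and is zero otherwise. Also $PE=EP=E$. Since $E$ vanishes at the trivial representation,
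$$EU'=U'E=0\tag{5.1}$$
whenever $U'$ is uniform on the permutations of a set of tracks containing the register.

Every element of $E\mathbb A_9E$ is admissible. Indeed, hooks contain only hooks, which gives the first condition, and $PE=EP=E$ gives the second. For the third, the projection $P-E$ is nonzero at every non-hook of size 7, because $y_\mu\ge4$. A non-hook of size 9 contains at least one such shape, and a self-conjugate one contains at least two.

Call $x\in E\mathbb A_nE$ a *gate* if $\|x\|\le2$ and $x$ is supported on permutations of the register and two further tracks. Put $\varepsilon=\varepsilon_9/2$. If $U'$ is uniform on the permutations of those nine tracks, Theorem 8 says that $U'+\varepsilon x$ is a mixing product of length at most $L_9$.

**Lemma 11.**

1. *If $U_n+g$ is a mixing product with $Eg=g$, and $x$ is a gate, then $U_n+\varepsilon xg$ is a mixing product with at most $L_9$ more events.*
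2. *For some $j=O(n^2)$, the element $U_n+\varepsilon^jE$ is a mixing product of length $O(n^2)$.*

*Proof.* By (5.1), we have $(U'+\varepsilon x)(U_n+g)=U_n+\varepsilon xg$. This proves the first part.

For the second, start from $U_9+\varepsilon E$ and add one track at a time. Suppose $U_{i-1}+cE$ is a mixing product, where $i\ge10$. For $9\le r<i$, let $D_r$ swap Tracks $r$ and $i$ with probability $1/(r+1)$, and put $D=D_9D_{10}\cdots D_{i-1}$. Then $D$ sends $i$ to each of $9,\dots,i-1$ with probability $1/i$, and fixes it with probability $9/i$.

Let $U'$ be uniform on the permutations of $\{1,\dots,8,i\}$. Then $U'D$ sends $i$ to a uniformly random element of $\{1,\dots,i\}$, so $U'DU_{i-1}=U_i$. Since $D$ commutes with $E$, (5.1) gives
$$(U'+\varepsilon E)\,D\,(U_{i-1}+cE)=U_i+\varepsilon c\,DE.$$
Each $D_r$ is invertible with $\|D_r^{-1}\|\le5/4$, so $ED_r^{-1}$ is a gate. Applying these gates for $r=9,\dots,i-1$ gives $U_i+\varepsilon^{i-8}cE$. This step uses $O(i)$ events. □

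### 5.2 Computing a Fourier projection

We now use the three-register simulation of formulas due to Ben-Or and Cleve (1992). Let $\mathcal C$ be the algebra of elements of $\mathbb A_n$ that commute with $\mathbb A_7$. For $z\in\mathcal C$ and $a\ne b$, put $\Gamma_{ab}(z)=E+zE_{ab}$. For distinct $a,b,c$, direct multiplication gives
$$\begin{aligned}
\Gamma_{ab}(z+w)&=\Gamma_{ab}(z)\,\Gamma_{ab}(w),\\
\Gamma_{ab}(zw)&=\Gamma_{ac}(z)\,\Gamma_{cb}(w)\,\Gamma_{ac}(-z)\,\Gamma_{cb}(-w).
\end{aligned}\tag{5.2}$$

Say that $z$ has *cost* at most $\kappa$ if every $\Gamma_{ab}(\pm z)$ is a product of at most $\kappa$ gates. If $\|z\|\le1$ and $z$ involves at most two tracks outside the register, its cost is at most 1. By (5.2), the cost of a sum is at most the sum of the costs, and the cost of a product of two elements is at most twice that sum. Using a balanced binary tree, a product of $r$ elements of cost at most $\kappa$ has cost at most $4r^2\kappa$.

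*Proof of Theorem 10.* For $i\ge8$, consider the Jucys–Murphy element
$$X_i=\sum_{j\le7}(j,i)+\sum_{8\le j<i}(j,i).$$
The first sum lies in $\mathcal C$, involves one track outside the register, and has norm at most 7. Each term of the second sum lies in $\mathcal C$ and has norm 1. Hence, for distinct integers $c,c'\in[-n,n]$, the element $(X_i-c)/(c'-c)$ has cost at most $2n$.

In the Gel'fand–Tsetlin basis, $X_i$ is diagonal. Its eigenvalue at a standard tableau is the *content*, column minus row, of the box containing $i$ (Vershik & Okounkov, 2005). For $\lambda\in N$, choose a standard tableau of shape $\lambda$ in which $1,\dots,7$ fill a non-hook $\mu$. Let $c_i$ be its contents, and let $1_\mu\in\mathbb A_7$ be the central idempotent of $\mu$. Define
$$z_\lambda=1_\mu\prod_{i=8}^n\ \prod_{\substack{|c|\le n\\c\ne c_i}}\frac{X_i-c}{c_i-c}.$$
This projects onto the tableaux whose first seven entries have shape $\mu$ and whose remaining entries have contents $c_8,\dots,c_n$. The boxes that can be added to a diagram have distinct contents, so the positions of the remaining entries are forced. Thus $z_\lambda$ projects onto one copy of $V_\mu$ inside $V_\lambda$, and vanishes in every other irreducible. It follows that $z_\lambda E_{11}$ has a single nonzero Fourier coefficient, a rank-one orthogonal projection $\Pi_\lambda$.

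The element $a_\lambda z_\lambda$ is a product of at most $2n^2$ factors of cost at most $2n$, the first being $a_\lambda1_\mu$. So $z=\sum_{\lambda\in N}a_\lambda z_\lambda$ has cost at most $32n^5|N|$. Therefore
$$zE_{11}=E_{11}\,\Gamma_{12}(z)\,E_{21}$$
is a product of $32n^5|N|+2$ gates, after padding with the gate $E$. By Lemma 11, $U_n+\delta zE_{11}$ is a mixing product of length $O(n^5|N|)$. Here $\delta=\varepsilon^{O(n^5|N|)}$ does not depend on the $a_\lambda$. Every event used has swap probability at most $1/2$. □

**Corollary 12.** *Let $n\ge5$ and $1\le k\le n-3$. Some mixing product of length $O(n^5)$ is $k$-wise uniform but not $(k+1)$-wise uniform. Every $(n-2)$-wise uniform mixing product is uniform.*

*Proof.* Isolate the non-hook $(n-k-1,2,1^{k-1})$, which has order $k+1$. For the second statement, the only partition of order $n-1$ is a hook, so Lemma 3 applies. □

### 5.3 A lower bound on the length

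The number $\nu$ of non-hooks is $e^{\Theta(\sqrt n)}$, so $|N|$ can be much larger than any polynomial in $n$. The linear dependence on $|N|$ in Theorem 10 is necessary.

**Proposition 13.** *For $1\le r\le\nu/2$, there is a set $N$ of $r$ non-hooks such that every mixing product with spectrum $\{(n)\}\cup N$ has length $\Omega(r/\sqrt n)$.*

*Proof.* Fix the pairs in a product of length $L$. The squared Frobenius norms of its non-hook coefficients are $\nu$ polynomials of degree at most $2L$ in the $L$ swap probabilities. A list of $\nu$ polynomials of degree at most $d$ in $L$ variables has at most $\binom{\nu d+L}{L}$ patterns of zeros (Rónyai et al., 2001). Here that is at most $(e(2\nu+1))^L$.

Shorter products can be padded with trivial events. So products of length at most $L$ give at most $(en^2(2\nu+1))^L=e^{O(L\sqrt n)}$ sets $N$. There are $\binom\nu r\ge2^r$ sets to be realized. □

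## 6 Consequences for bandlimited inference

The amplitude $\delta$ is tiny, and one might expect a filter to lose little by ignoring it. However, a tiny coefficient can carry all the evidence about a persistent hidden variable, and that evidence accumulates.

**Definition 14.** A *bandlimited filter of order $k$* stores a matrix $B_\lambda$ for each $\lambda$ of order at most $k$. At a mixing event $Q$ it replaces $B_\lambda$ by $\hat Q_\lambda B_\lambda$, and it has no other access to mixing events. At an observation, and when producing its output, it may apply any rule that depends on the prior, the observations and their likelihood functions, and the matrices it holds now or held at earlier observations.

The definition covers Kronecker conditioning with or without Plancherel projection (Huang et al., 2008) and the conditioning method of Kondor et al. (2007). It also covers projection onto the exact marginal polytope. Time and numerical precision are unrestricted.

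**Theorem 15.** *Let $q\ge2$, let $m\le n$ be a positive multiple of $q^2$, and suppose $s=n-m+m/q$ is at least 5. Let $0<\eta<1$. There are a prior that is uniform on $q$ permutations, a set of $m$ identities, and a random schedule of $2^{O(s^5)}\log(q/\eta)$ pairwise mixing events and single-track observations, with the following properties. The schedule is drawn in advance and uses two noiseless cameras. When the data are drawn from the model:*

1. *For every possible schedule, the mode of the exact final posterior is the true permutation with probability at least $1-\eta$.*
2. *Every bandlimited filter of order at most $s-3$ names the final track of each of the $m$ identities correctly with probability at most $1/q$, over the schedule and the data.*

By averaging, each such filter has a fixed schedule on which its expected accuracy over these identities is at most $1/q$.

*Proof.* **The prior.** One camera reports shirts and the other reports hats. The $m$ designated identities are the triples $(\alpha,a,b)$ with $1\le\alpha\le m/q^2$ and $a,b\in\mathbb Z_q$. Such an identity wears shirt $(\alpha,a)$ and hat $(\alpha,b)$. Every other identity wears a shirt and a hat of its own.

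Of the $n$ tracks, $s$ form a *room*. The remaining $m-m/q$ tracks are labeled $(\alpha,a,c)$ with $c\in\mathbb Z_q\setminus\{0\}$, and are never mixed or observed.

Draw $\theta$ uniformly from $\mathbb Z_q$, and place identity $(\alpha,a,a+\theta+c)$ on track $(\alpha,a,c)$. Everyone else enters the room, in a fixed order of shirts. For every $\theta$, the room contains each shirt once and each hat once. The bijection $\gamma_\theta$ from shirts to hats in the room determines $\theta$.

**The schedule.** Let $\mu=(2,2,1^{s-4})$. By Theorem 10 there is $f\in\mathbb A_s$, whose only nonzero coefficient is $\hat f_\mu=\delta\Pi_\mu$, such that both $U_s+f$ and $U_s-f$ are mixing products of length $O(s^5)$. So is $U_s$, by taking $a_\mu=0$. Here $\delta\ge2^{-O(s^5)}$.

Each of $T$ rounds has an independent uniform sign $\xi$ and performs four steps in the room:

1. Mix by $U_s$.
2. Read the shirt on every track.
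3. Mix by $U_s+\xi f$.
4. Read the hat on every track.

After the last round, mix by $U_s$ and read the shirts once more.

A round reveals a bijection $u$ from shirts to tracks and a bijection $v$ from hats to tracks. Given $\theta$ and the signs, the rounds are independent, and
$$\Pr(u,v\mid\theta,\xi)=\frac1{s!}\Big(\frac1{s!}+\xi\,f(v\gamma_\theta u^{-1})\Big).\tag{6.1}$$
The final reading is uniform and independent of everything before it. Together with $\theta$, it determines the final permutation.

**The bandlimited filter.** Regard $f$ as an element of $\mathbb A_n$. Its coefficient at $\lambda$ can be nonzero only if $\lambda\supseteq\mu$, and then $\lambda$ has order at least $s-2$. So step 3 changes the filter's matrices in the same way for both signs. Its output is therefore a function of the observations alone, apart from any internal randomness.

Averaging (6.1) over the signs shows that the observations are independent of $\theta$. Given the observations, the $q$ equally likely values of $\theta$ put each designated identity on $q$ different tracks. This proves the second claim.

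**The exact filter.** Fix the signs and two values $\theta\ne\theta'$. For uniform $u$, the permutation $\kappa=u\gamma_\theta^{-1}\gamma_{\theta'}u^{-1}$ is uniform on a nontrivial conjugacy class of $S_s$. The $L_1$ distance between the two laws (6.1) is $\mathbb E_\kappa\sum_\pi|f(\pi)-f(\pi\kappa)|$.

Since $U_s\pm f\ge0$, each difference is at most 1 in absolute value. The distance is therefore at least
$$\mathbb E_\kappa\sum_\pi\big(f(\pi)-f(\pi\kappa)\big)^2=2\Big(1-\frac{\chi_\mu(\kappa)}{d_\mu}\Big)\sum_\pi f(\pi)^2=\frac{2\delta^2}{s!}\big(d_\mu-\chi_\mu(\kappa)\big).$$
The first equality holds because the class average acts on $V_\mu$ as the scalar $\chi_\mu(\kappa)/d_\mu$, where $\chi_\mu$ is the character. The second is Plancherel's formula.

As $s\ge5$ and $d_\mu>1$, the representation $\rho_\mu$ is faithful. Its character is integer-valued, so $d_\mu-\chi_\mu(\kappa)\ge1$. The two laws thus have total variation distance at least $\Delta=\delta^2/s!$, and their Bhattacharyya coefficient is at most $\sqrt{1-\Delta^2}$. The posterior mode is therefore wrong with probability at most $qe^{-T\Delta^2/2}$. Taking $T=\lceil2\Delta^{-2}\ln(q/\eta)\rceil$ proves the first claim. □

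**Corollary 16.** *For models and random schedules of the kind in Theorem 15, the following hold.*

1. *For $n\ge7$, there is a model with $2^{O(n^5)}$ events on which the exact posterior mode is correct with probability at least $1-1/n$, while every bandlimited filter of order $n-5$ locates each of four identities with probability at most $1/2$. Such a filter discards at most $16^n$ of the $n!$ Fourier coefficients.*
2. *Fix $k$ and $q\ge2$. There is a constant $n_0$ such that, for every multiple $n$ of $n_0$, a disjoint union of such models with $O(n\log n)$ events has the following property. The exact posterior mode is correct with probability at least $1-1/n$, while every bandlimited filter of order $k$ locates each of the $n$ identities with probability at most $1/q$.*

*Proof.* For the first part, take $q=2$ and $m=4$, so that $s=n-2$. The discarded shapes have at most four columns. A standard tableau is determined by the column of each entry, so their dimensions sum to at most $4^n$. The squares of their dimensions then sum to at most $16^n$.

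For the second, let $n_0$ be a multiple of $q^2$ with $n_0/q\ge\max(5,k+3)$. Run $n/n_0$ independent copies of the construction on disjoint tracks, each with $n_0$ identities, $m=n_0$ and $\eta=n^{-2}$. The exact posterior factors over the copies, so a union bound applies. As before, the filter sees none of the signs, and the observations are independent of all the $\theta$'s. □

Repeating step 1 changes neither the data nor the filter. Both conclusions therefore persist, with a longer schedule, when the fraction of events that are mixing events is arbitrarily close to one.

## 7 Related work

### 7.1 Previous work on Fourier-based inference

Bandlimited filters for identity management were developed by Kondor et al. (2007) and Huang et al. (2008). The latter show that prediction is exact on the stored coefficients and identify coefficients that remain exact after one conditioning step. They also note that repeated conditioning can spread error to every order, and report that frequent mixing reduces it. Theorem 15 shows that neither frequent mixing nor a better conditioning rule gives a guarantee for all models. Lemma 3 supports their suggestion that the alternating representation can be ignored: in a mixing product, that coefficient is the determinant of the first-order one.

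### 7.2 Previous work on products of random swaps

Pairwise mixing events are also called lazy transpositions. Angel and Holroyd (2018) and Groenland et al. (2022) study how few are needed to produce $U_n$. Janzer et al. (2022) construct short 1-wise and 2-wise uniform products, and Example 1 is their hypercube construction on four points. These works make specified coefficients vanish but do not prescribe which others survive. We know of no earlier classification of the spectra. Appendix A modifies a construction of Angel and Holroyd.

For constant swap rates, Bacher (1994) ordered the hooks, and Caputo et al. (2010) proved Aldous' conjecture that the first-order frequency decays most slowly. Alon and Kozma (2013) study the resulting order on all frequencies. They prove further comparisons and give examples in which it differs from dominance. Alon (2026) characterizes the comparisons that hold up to a constant factor. By Corollary 9, no ordering between two non-hooks, or of the first-order frequency above a non-hook, remains valid for periodic rates.

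Our closest precursor is Marin (2007), whose theorem describes the Lie algebra but does not address positivity, singular products or length. Marvian et al. (2021) found conservation laws for unitary circuits generated by transpositions that correspond to the same hook and conjugation relations. The interior and density steps in Proposition 6 are standard in geometric control theory (Jurdjevic & Sussmann, 1972).

## 8 Future research

**Larger amplitudes.** Theorem 10 guarantees only $\delta\ge2^{-O(n^5)}$ for one frequency, and Appendix A does much better for the shape $(n/2,n/2)$. The largest amplitude of an isolated frequency is unknown in general. Better bounds would shorten the schedules in Theorem 15.

**Restricted swap probabilities.** Our constructions tune each probability. We do not know which spectra occur when every swap is fair.

**Random schedules.** Our results leave open a low-pass theorem that holds with high probability when the mixing pairs are chosen at random.

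## 9 Conclusions

We have classified the spectra of products of pairwise mixing events on $n\ge5$ tracks. Mixing damps the hooks in order, but it can leave any set of the remaining frequencies, at a polynomial cost in events per frequency. A frequency of nearly maximal order can then carry all the information needed to identify a track. An accuracy guarantee for bandlimited filtering must therefore use more about the model than the pairwise form of its mixing events and how often they occur.

## A An explicit product with one frequency

For one family of shapes, the swap probabilities can be written down without Theorem 5. Let $n=2k\ge4$, and let $r(\pi)$ be the number of tracks that $\pi$ sends from the first half to the second. The case $\beta=0$ of the following construction is the divide-and-conquer shuffle of Angel and Holroyd (2018).

**Proposition 17.** *If $0<|\beta|<n^{-1/2}$, then*
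$$Q(\pi)=\frac1{n!}\left(1+\beta\,(-1)^{r(\pi)}\binom{k}{r(\pi)}^{-1}\right)$$
*is a mixing product of length $\binom n2$, with spectrum $\{(n),(k,k)\}$.*

*Proof.* The polynomial $\prod_{i\le k}(x_i-x_{k+i})$ lies in the copy of $V_{(k,k)}$ among the multilinear polynomials of degree $k$. Average it over $S_k\times S_k$. In the average, a monomial with $r$ variables from the second half has coefficient $(-1)^r/\binom kr$. So the nonconstant term of $Q$ is a matrix coefficient of $V_{(k,k)}$, which identifies the spectrum.

Let $\mathcal P_k$ be the Legendre polynomial. Under $Q$, the generating function of $r$ is proportional to
$$\sum_r\binom kr^2z^r+\beta(1-z)^k=(1-z)^k\left[\mathcal P_k\Big(\frac{1+z}{1-z}\Big)+\beta\right].\tag{A.1}$$
By Legendre's equation, Sonin's function
$$\Phi(y)=\mathcal P_k(y)^2+\frac{(1-y^2)\mathcal P_k'(y)^2}{k(k+1)}$$
has derivative $2y\mathcal P_k'(y)^2/(k(k+1))$, so it is smallest at $0$. The standard formulas $|\mathcal P_{2j}(0)|=4^{-j}\binom{2j}j\ge1/(2\sqrt j)$ and $\mathcal P_k'(0)=k\mathcal P_{k-1}(0)$ give $\Phi(0)\ge1/(2k)$.

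At $\pm1$ and at its $k-1$ critical points, $\mathcal P_k$ therefore has absolute value at least $n^{-1/2}$, with alternating signs. Hence $\mathcal P_k+\beta$ has $k$ roots $y_i\in(-1,1)$. It follows that (A.1) is proportional to $\prod_i(1-p_i+p_iz)$, where $p_i=(1+y_i)/2$.

Now shuffle each half uniformly, swap Tracks $i$ and $k+i$ with probability $p_i$ for each $i$, and shuffle each half again. The result and $Q$ are both invariant under $S_k\times S_k$ on each side, and they give $r$ the same law. Since $r$ determines the double coset, they are equal. Each half can be shuffled with $\binom k2$ events (Angel & Holroyd, 2018), so the total length is $4\binom k2+k=\binom n2$. □
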